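# Encrypted Formation Control with Mixed Uniform-Logarithmic Quantization Needs Exponentially Many Digits in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homomorphic encryption lets an untrusted server evaluate a formation control law, once the measurements have been rounded to finitely many digits. Marcantoni, Jayawardhana, Perez Chaher and Bunte showed that the planar gradient law remains locally asymptotically stable if their mixed uniform-logarithmic quantizer (MULQ) keeps sufficiently many significant figures. We determine how large this number can be. For infinitesimally and minimally rigid formations of $n\ge 40$ agents with desired distances in $\{1,\dots,L\}$, its worst-case value lies between $2^{n-32}\log_{10}(10L)$ and $\lceil n^24^n\log_{10}(10L)\rceil$. Fifty agents whose desired distances all equal one can need more than a million digits. The digits are needed for the relative positions, while one digit is enough for the distance errors. The lower bound extends, by a parity argument, to linear time-invariant controllers of any order that are scheduled on the quantized relative positions and must internally stabilize all infinitesimally rigid realizations of the desired distances.

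## I. Introduction

Moving a feedback law to an edge server exposes the measurements of the plant to whoever operates that server. Homomorphic encryption removes this exposure by letting the server compute on ciphertexts [2]. Its cost grows with the length of the plaintexts, so the precision that a control task demands decides whether the task can be encrypted in practice.

For distance-based formation control, Marcantoni et al. [1], building on [3], round each relative position and each distance error to $\sigma$ significant figures before encryption. They prove local asymptotic stability for sufficiently large $\sigma$, and use $\sigma=4$ for four agents. Their threshold involves the least singular value of the rigidity matrix, and its growth with the number of agents is left undetermined. They also remark that only the distance errors need high precision, and that one digit is safe for the relative positions.

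Related work mostly provides sufficient conditions. Sun et al. [4] prove local convergence with logarithmic or binary quantization of the distance errors and exact bearings. Damera et al. [5] choose encryption parameters that keep a contracting multi-agent loop within a given radius of its exact trajectory. Theran et al. [6] give convergence certificates for smooth formation controllers. The closest impossibility result is due to Belabbas [7], for a directed four-agent formation whose realizations cannot all be stabilized by one decentralized law. We know of no earlier exponential lower bound on the precision needed for formation control.

In this paper, we show that "sufficiently large" can mean exponentially large, even when the desired distances are small integers. We make three contributions, all for planar, infinitesimally and minimally rigid targets.

1. We construct formations of $n\ge40$ agents, with distances in $\{1,\dots,L\}$, on which the law of [1] fails for every $\sigma\le 2^{n-32}\log(10L)$, at all but a doubly exponentially small fraction of orientations. For $n\ge71$, a variant with unit distances keeps all agents more than $1/4$ apart and fails for $\sigma\le2^{n/3-18}$.
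2. We show that redesigning the gains does not help. These formations have four realizations that cannot all be stabilized by a controller of the matrix-vector form (4) below. This form includes centralized linear dynamic controllers that receive the exact distance errors. Stabilization here includes Lyapunov stability of the configuration and decay of the controller state.
3. We prove that $n^24^n\log(10L)$ digits for the relative positions and one digit for the errors always suffice for distances in $\{1,\dots,L\}$. The two precisions therefore play the opposite roles to those suggested in [1].

The lower bounds are worst-case statements about exact convergence. They do not exclude convergence to a small neighborhood of the target, and they do not cover time-varying or randomized schemes.

Our construction uses repeated squaring, which is an old idea for linkages. It gives the Leonardo structure a flex of exponentially high order [8], [9], and unit-distance linkages can simulate general arithmetic [10], [11]. Here we need a version that is infinitesimally and minimally rigid, and we spend only one agent per squaring.

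Section II fixes the model and recalls the tools we use. Section III constructs the formations. The lower and upper bounds are proved in Section IV. Section V gives numerical examples, and Section VI concludes.

## II. Preliminaries

### A. Rigid formations

We write $\log$ for the base 10 logarithm and identify $\mathbb R^2$ with $\mathbb C$. Inner products, ranks and determinants are real.

A *formation* is a simple graph on $n\ge3$ agents with $m=2n-3$ edges, together with desired distances $d_1,\dots,d_m>0$. Let $B$ be its incidence matrix and $\bar B=B\otimes I_2$. The Laplacian eigenvalues are at most $n$, so $\|\bar B\|\le\sqrt n$. For positions $p\in\mathbb R^{2n}$ and the $k$-th edge $(i,j)$, put
$$z_k=p_i-p_j,\qquad e_k=|z_k|^2-d_k^2 .$$
With $D_z=\operatorname{diag}(z_k)\in\mathbb R^{2m\times m}$, the rigidity matrix is $R(p)=D_z^T\bar B^T$. The Jacobian of $e$ is $2R(p)$.

A *target* is a configuration $p^*$ with $e(p^*)=0$ and $\operatorname{rank}R(p^*)=m$, that is, an infinitesimally and minimally rigid realization. The kernel of $R(p^*)$ then has as a basis the columns of $[\mathbf 1,\ \mathrm i\mathbf 1,\ \mathrm ip^*]$. Near $p^*$, the map $e$ is a submersion and vanishes exactly on the *shape*
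$$[p^*]=\{\mathrm e^{\mathrm i\theta}p^*+c\mathbf 1:\theta\in\mathbb R,\ c\in\mathbb C\}.$$

To *attach* a new agent means to join it to two existing agents with which it is not collinear. This preserves infinitesimal and minimal rigidity, since an infinitesimal flex that vanishes on the old agents also vanishes on the new one.

### B. The quantized control law

The MULQ with $\sigma\ge1$ significant figures is
$$Q_\sigma(x)=\frac{\lceil S(x)x\rfloor}{S(x)},\qquad S(x)=10^{\sigma-\lfloor\log|x|\rfloor-1},\qquad Q_\sigma(0)=0,$$
where $\lceil\cdot\rfloor$ rounds half away from zero. It acts on vectors coordinatewise. It is odd and nondecreasing, and locally constant away from $0$ and its jump points. Each interval $[x,10x)$ with $x>0$ contains fewer than $10^\sigma$ jump points. The sector bound of [1] reads
$$|Q_\sigma(x)-x|\le5\cdot10^{-\sigma}|x|. \tag{1}$$

With correct decryption, the encrypted loop of [1] is
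$$\dot p=-\bar BD_{Q_\sigma(z)}Q_\tau(e), \tag{2}$$
where $\sigma$ and $\tau$ count the digits of the relative positions and of the errors. Solutions are understood in the sense of Filippov.

A loop *stabilizes* a target $p^*$ if, for every neighborhood $U$ of $p^*$, all solutions starting sufficiently close to $p^*$ remain in $U$ and satisfy $e(t)\to0$. It does so *exponentially* if these solutions also satisfy $|e(t)|\le C\mathrm e^{-\lambda t}|e(0)|$ with fixed $C,\lambda>0$.

### C. Known results

**(F1)** Let $K$ be a matrix, $g$ a smooth submersion, and $\psi$ a locally bounded Borel map with Filippov regularization $\Psi$. Then the Filippov regularization of $K\psi(g(x))$ is $K\Psi(g(x))$ [12]. The map $\Psi$ is upper semicontinuous with nonempty compact convex values.

**(F2)** Let $F$ be upper semicontinuous with nonempty compact convex values, and let $0$ be locally asymptotically stable for all solutions of $\dot y\in F(y)$. Then there is a smooth positive definite function $V$ near $0$ with $\langle\nabla V(y),v\rangle<0$ for all small $y\ne0$ and all $v\in F(y)$ [13], [14].

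**(F3)** The gradient of a smooth function has Brouwer index $+1$ at an isolated critical point that is a local minimum [15].

**(F4)** Let $F_0,\dots,F_N$ be forms in $N+1$ variables of positive degrees $\nu_0,\dots,\nu_N$, and put $D_i=\prod_{j\ne i}\nu_j$. Their resultant is an integer polynomial in their coefficients, homogeneous of degree $D_i$ in those of $F_i$. It vanishes exactly when the forms have a common nonzero complex root. By [16, Lemma 1.3],
$$|\operatorname{Res}(F_0,\dots,F_N)|\le\prod_i\|F_i\|_1^{D_i},$$
where $\|\cdot\|_1$ is the sum of the moduli of the coefficients.

## III. Formations with Two Nearly Flat Hinges

Let $\omega=\mathrm e^{\mathrm i\pi/3}$. The points $\mu+\nu\omega$ with $\mu,\nu\in\mathbb Z$ are called *sites* and are written $(\mu,\nu)$. The following lemma uses one agent to square a small displacement from a site.

**Lemma III.1.** *Let $|w|=1$, $w'=\omega^{\pm2}w$ and $\xi'=\xi+w$. Put $A=\xi-w$ and $A'=\xi'-w'$. Let $t$ be the unit vector orthogonal to $w'$ that makes an angle of $30^\circ$ with $-w$. Suppose that $x=\xi+\delta$ satisfies $|x-A|=1$ and $0<|\delta|\le0.3$. Then there is a point $x'=\xi'+\delta'$ such that:*

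**(A1)** *$|x'-x|=|x'-A'|=1$, and $x,x',A'$ are not collinear;*

**(A2)** *$0<|\delta'|<2|\delta|^2$;*

**(A3)** *the angle between $\delta'$ and $t$ is less than $5.2^\circ$.*

*Proof.* Put $a=|\delta|$ and $P=\xi'-x=w-\delta$. Since $|w+\delta|=1$, the parallelogram law gives $|P|^2=1+2a^2$. The angle between $P$ and $w$ is at most $\arcsin0.3<17.5^\circ$.

For $0\le b\le2a^2\le0.18$, let $\delta'(b)$ be the chord of length $b$ of the unit circle about $A'$ that leaves $\xi'$ on the side of $t$. Its angle with $t$ is $\arcsin(b/2)<5.2^\circ$. Its angle with $-P$ is therefore less than $52.7^\circ$, whose cosine exceeds $0.6$. Hence
$$g(b):=|P+\delta'(b)|^2-1\le2a^2-1.2\,b+b^2 .$$
We have $g(0)=2a^2>0$ and $g(2a^2)\le2a^2(2a^2-0.2)<0$. A zero of $g$ in $(0,2a^2)$ gives (A2), (A3) and the two distances in (A1).

Finally, $x'-x$ lies within $\arcsin0.48<29^\circ$ of $w$, and $x'-A'$ lies within $\arcsin0.18<11^\circ$ of $w'$. The lines spanned by $w$ and $w'$ meet at $60^\circ$, so these two vectors are not parallel. $\square$

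We iterate the lemma and use the last displacement to bend two straight hinges very slightly. Each hinge can bend to either side.

**Proposition III.2.** *Let $M\ge12$ and $L\ge1$ be integers. Suppose that either*

*(a) $3$ divides $M$ and $n\ge M+26$, or*

*(b) $M$ is even, $n\ge3M+35$ and $L=1$.*

*Then there is a formation of $n$ agents with distances in $\{1,\dots,L\}$ that has four targets $p^s$, $s\in\{\pm1\}^2$, with the following properties.*

**(P1)** *The targets differ only at two nonadjacent agents $h_1,h_2$, each of degree two. The position of $h_j$ depends only on $s_j$. Changing $s_j$ reflects $h_j$ in the line through its neighbors.*

**(P2)** *There are $L_0>0$, $\varphi\in\mathbb R$ and $0<\varepsilon\le(10L)^{-2^M/14}$ such that, in every $p^s$, each edge at $h_1$ or $h_2$ has one of the vectors $\pm L_0\mathrm e^{\mathrm i(\varphi\pm\varepsilon)}$.*

*In case (b), any two agents of $p^s$ are more than $1/4$ apart.*

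*Proof.* **Step 1: a walk and a rigid base.** We choose a walk $\xi_0,\xi_1,\dots$ on the sites, with steps $w_l=\xi_{l+1}-\xi_l$ and *pivots* $A_l=\xi_l-w_l$. We also choose a *base* of agents placed on sites.

In case (a), the walk cycles through $(0,0),(0,1),(-1,1)$. Its pivots are $(0,-1),(1,1),(-2,2)$. The base consists of the 19 sites of modulus at most 2. To build it, start from the edge between $0$ and $1$, and attach each of $\omega,\dots,\omega^5$ to $0$ and its predecessor. Then, for $l=0,\dots,5$, attach $\omega^l+\omega^{l+1}$ to $\omega^l$ and $\omega^{l+1}$, and attach $2\omega^l$ to $\omega^l$ and $\omega^l+\omega^{l+1}$.

In case (b), the walk is the zigzag $\xi_{2l}=(l,0)$, $\xi_{2l+1}=(l,1)$. Its pivots are $A_{2l}=(l,-1)$ and $A_{2l+1}=(l-1,2)$. The base consists of the $2M+28$ sites
$$\{-3,-2\}\times\{-2,\dots,3\}\ \cup\ \{-1,\dots,M/2+2\}\times\{-2,-1,2,3\}.$$
The first set is a strip of unit triangles. The second consists of two such strips growing from its ends. This base is also built by attaching one site at a time with unit edges.

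In both cases $w_{l+1}=\omega^{\pm2}w_l$, and
$$\xi_0=0,\qquad A_0=-\omega,\qquad w_{M-1}=\bar\omega,\qquad w_M=\omega .$$
The base contains $-1$, $-2$ and $A_0,\dots,A_M$. For $j=1,2$, it also contains $A_M+j$ and $C_j:=\xi_M+j+2\omega^2$.

**Step 2: the first displacement.** We add an agent $x_0$ with
$$|x_0-A_0|=1,\qquad0<|x_0|\le0.3,\qquad2|x_0|\le(10L)^{-1/7}. \tag{3}$$

For $L\le4$, we use the geometry of the Moser spindle [17]. Put $O=-2$ and $\zeta=(5+\mathrm i\sqrt{11})/6$, so that $|\zeta|=1$ and $|\zeta-1|^2=1/3$. Add the three agents
$$r_1=O+\zeta,\qquad r_2=O+\zeta\bar\omega,\qquad x_0=O+\zeta(1+\bar\omega)$$
and the six edges $Or_1$, $Or_2$, $r_1r_2$, $r_1x_0$, $r_2x_0$, $x_0A_0$. All six have length one. For the last edge this follows from $x_0-A_0=(\zeta-1)(1+\bar\omega)$.

An infinitesimal flex that vanishes on the base rotates the two new triangles together about $O$. The triangle $Ox_0A_0$ has sides $\sqrt3,\sqrt3,1$ and is nondegenerate, so the last edge forces this rotation to be zero. Thus infinitesimal and minimal rigidity is preserved. Moreover, $|x_0|^2=2-\sqrt{33}/3$, so $0<2|x_0|<0.59<40^{-1/7}$. This gives (3).

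For $L\ge5$, place $x_0$ on the short arc of the unit circle about $A_0$ between $-1$ and $0$, at distance $1-1/L$ from $-1$. Attach it to $A_0$ and $-1$. The chord length $2\sin(\gamma/2)$ has derivative at least $\sqrt3/2$ for $0\le\gamma\le\pi/3$. Hence $0<|x_0|\le2/(\sqrt3L)$, which again gives (3).

**Step 3: repeated squaring.** For $l=0,\dots,M-1$, use Lemma III.1 to attach an agent $x_{l+1}$ to $x_l$ and $A_{l+1}$. The displacements $\delta_l=x_l-\xi_l$ satisfy $0<2|\delta_{l+1}|<(2|\delta_l|)^2$. They decrease in modulus, so the lemma applies at every step, and
$$0<2|\delta_M|\le(10L)^{-2^M/7}.$$
By (A3), the direction of $\delta_M$ is within $5.2^\circ$ of $150^\circ$.

**Step 4: the hinges.** Put $X_j=x_M+j$ for $j=0,1,2$. For $j=1,2$, attach an agent at $X_j$ to $X_{j-1}$ and $A_M+j$. The two edge vectors are $1$ and $\omega+\delta_M$, which are nonparallel unit vectors.

We have $C_j-X_j=2\omega^2-\delta_M$. The angle $\alpha$ between $\delta_M$ and $\omega^2$ is less than $36^\circ$, so
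$$4-|C_j-X_j|^2=4|\delta_M|\cos\alpha-|\delta_M|^2\in(0,4|\delta_M|).$$
We may therefore write $C_j-X_j=2\mathrm e^{\mathrm i\varphi}\cos\varepsilon$, with $0<\varepsilon<\pi/4$ and $\sin^2\varepsilon<|\delta_M|$. It follows that
$$\varepsilon\le\sqrt2\sin\varepsilon\le(10L)^{-2^M/14}.$$
For $j=1,2$, attach
$$h_j=X_j+\mathrm e^{\mathrm i(\varphi+s_j\varepsilon)}=C_j-\mathrm e^{\mathrm i(\varphi-s_j\varepsilon)}$$
to $X_j$ and $C_j$. These three points are not collinear, because $0<\varepsilon<\pi/4$.

We have used at most $M+26$ agents in case (a), and $3M+35$ in case (b). Attach further sites to the base until there are $n$ agents, prolonging the lower strip in case (b). If $L\le4$, all edges have length $L_0=1$. If $L\ge5$, scale by $L_0=L$, so that all lengths are $L$ or $L-1$. This proves (P1) and (P2).

**Step 5: separation in case (b).** The agents $x_l$, $X_j$ and $h_j$ lie near the sites $\xi_l$, $(M/2+j,0)$ and $(M/2+j-1,1)$, respectively, where $j=1,2$. These sites are distinct and lie outside the base. The agent $x_0$ is within $0.3$ of its site, and the others are within $0.18$ of theirs.

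The argument of $\zeta$ lies between $33^\circ$ and $33.6^\circ$. Hence $r_1$ and $r_2$ are at least $2\sin13.2^\circ>0.45$ from every site. They are at distance one from each other and from $x_0$. All pairwise distances therefore exceed $1/4$. $\square$

At most orientations, the quantizer cannot tell the four targets apart.

**Lemma III.3.** *Consider a formation from Proposition III.2, and let $1\le\sigma\le2^{M-4}\log(10L)$. There is a set $\Theta_\sigma$ of angles, omitting a fraction at most $10^{-2^{M-8}}$ of the circle, with the following property. For each $\theta\in\Theta_\sigma$, the vector $Q_\sigma(z)$ is constant on a neighborhood of the four-point set $\{\mathrm e^{\mathrm i\theta}p^s\}$. On this neighborhood, the four edges at $h_1,h_2$ have the same quantized vector up to sign.*

*Proof.* Put $\beta=(10^\sigma\varepsilon)^{1/2}$. By (P2), we have $\varepsilon\le\beta\le10^{-2^M/224}$. Call an angle $\chi$ *critical* if a coordinate of $L_0\mathrm e^{\mathrm i\chi}$ is zero or a jump point of $Q_\sigma$.

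The angles with $\min(|\cos\chi|,|\sin\chi|)\le\beta$ form four arcs, each of length at most $\pi\beta$. The interval $[\beta L_0,L_0]$ contains at most $10^\sigma(1+\log(1/\beta))\le10^\sigma/\beta$ jump points, and each accounts for at most eight further critical angles. The angles $\theta$ for which $\theta+\varphi$ is within $\varepsilon$ of a critical angle thus have measure at most
$$4(\pi\beta+2\varepsilon)+16\,\varepsilon\,10^\sigma/\beta\le37\beta .$$
Since $M\ge12$, this is a fraction at most $6\beta\le10^{-2^M/256}$ of the circle.

Remove these angles. Also remove the countably many $\theta$ for which an edge of some $\mathrm e^{\mathrm i\theta}p^s$ has a coordinate that is zero or a jump point. For each remaining $\theta$, the vector $Q_\sigma(z)$ is locally constant at the four targets, and $Q_\sigma(L_0\mathrm e^{\mathrm i\chi})$ is constant on the arc $|\chi-\theta-\varphi|\le\varepsilon$. The claim follows from (P1), (P2) and the oddness of $Q_\sigma$. $\square$

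## IV. Precision of Secure Formation Control

### A. Lower bound for the gradient law

**Theorem IV.1.** *Consider a formation from Proposition III.2. Let $1\le\sigma\le2^{M-4}\log(10L)$, $\tau\ge1$ and $\theta\in\Theta_\sigma$. Then every neighborhood of each target $\mathrm e^{\mathrm i\theta}p^s$ contains a constant solution of (2) with $e\neq0$. In particular, (2) stabilizes none of these targets, and $e=0$ is not locally asymptotically stable at any of the shapes $[p^s]$.*

*Proof.* Near $p^*=\mathrm e^{\mathrm i\theta}p^s$, the matrix $K=\bar BD_{Q_\sigma(z)}$ is constant. By (F1), the loop there is
$$\dot p\in-K\Psi(e),\qquad\Psi(e)=\prod_k\big[Q_\tau(e_k-),Q_\tau(e_k+)\big].$$

Let $u\in\mathbb R^2$ be a nonzero vector orthogonal to the common quantized vector of the hinge edges. The range of $K$ is orthogonal to the two translations. For $j=1,2$, it is also orthogonal to the vector that equals $u$ at $h_j$ and zero elsewhere. These four vectors are independent, so $\operatorname{rank}K\le2n-4<m$.

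Take an arbitrarily small $v\ne0$ in $\ker K$. The graph of $Q_\tau$, with its jumps filled in, takes every real value. Hence $v\in\Psi(e')$ for some $e'$, and (1) gives $0<|e'|\le2|v|$. Since $e$ is a submersion at $p^*$, there is a point $p$ with $e(p)=e'$, and $p$ can be chosen to tend to $p^*$ as $v\to0$. At this point $0\in-K\Psi(e(p))$. $\square$

The failure is not confined to these equilibria. Let $U$ be a small compact neighborhood of $p^*$. A solution that stays in $U$ and has $e(t)\to0$ must start in $[p^*]+\operatorname{range}K$. This set is a smooth one-parameter family of affine subspaces of codimension at least two, so it has measure zero.

### B. Lower bound for redesigned controllers

The rank defect above can be repaired by changing the gain matrix. We now show that a second obstruction remains. Allow a controller state $q\in\mathbb R^r$ of any dimension $r\ge0$, and consider
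$$\begin{bmatrix}\dot p\\ \dot q\end{bmatrix}=-K\psi(e,q). \tag{4}$$
Here $K\in\mathbb R^{(2n+r)\times(m+r)}$, and $\psi:\mathbb R^{m+r}\to\mathbb R^{m+r}$ is Borel and locally bounded. Both may depend arbitrarily on the graph, the desired distances, $\sigma$ and the current value of $Q_\sigma(z)$. No sparsity or precision limit is imposed on them.

The class (4) contains (2) with arbitrary gains and error quantizers. With $\psi$ the identity, it contains every linear time-invariant dynamic controller from $e$ to $\dot p$ whose matrices are scheduled on $Q_\sigma(z)$.

Write $\hat p=(p,q)$ and $\hat e=(e,q)$. Stabilization of $p^*$ is defined as in Section II-B, with $\hat p$, $\hat p^*=(p^*,0)$ and $\hat e$ in place of $p$, $p^*$ and $e$. The Jacobian of $\hat e$ is $\hat R(p)=\operatorname{diag}(2R(p),I_r)$. We put
$$\Delta_K(p)=\det\big(\hat R(p)K\big).$$

The first lemma rests on the factorization of rigidity determinants that underlies the pure condition of White and Whiteley [18].

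**Lemma IV.2.** *If four targets $p^s$ satisfy (P1), then $\sum_s\Delta_K(p^s)=0$ for every $K$.*

*Proof.* Let $T(p)$ be the matrix $[\mathbf 1,\ \mathrm i\mathbf 1,\ \mathrm ip]$ with $r$ zero rows appended. Its columns form a basis of $\ker\hat R(p)$ at a target.

Number the agents so that $1$ and $2$ are the neighbors of $h_1$. Obtain $K_0$ from $I_{2n+r}$ by deleting both columns of agent 1, and one column of agent 2 for which the corresponding coordinate of $\mathrm i(p_2-p_1)$ is nonzero. Then $c_0=\det[K_0,T(p^s)]$ equals that coordinate up to a fixed sign. It is nonzero and independent of $s$.

Writing $K=K_0X+T(p^s)Y$, we get $\hat R(p^s)K=\hat R(p^s)K_0X$ and $\det[K,T(p^s)]=c_0\det X$. Therefore
$$\Delta_K(p^s)=c_0^{-1}\Delta_{K_0}(p^s)\,\Lambda(p^s),\qquad\Lambda(p):=\det[K,T(p)] .$$
The function $\Lambda$ is linear, since $p$ enters only one column.

In $\hat R(p^s)K_0$, the two columns of $h_j$ vanish outside the rows of its two edges. The rows that do not belong to hinge edges are independent of $s$. After a fixed permutation, the matrix is therefore block triangular, with one constant diagonal block and one $2\times2$ diagonal block for each hinge.

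The determinant of a hinge block is a fixed multiple of the signed area of the triangle formed by $h_j$ and its neighbors. It changes sign with $s_j$ and keeps its modulus. Hence, for a constant $c$,
$$\Delta_K(p^s)=c\,s_1s_2\,\Lambda(p^s).$$
By (P1), $p^s=p^0+s_1v_1+s_2v_2$ for fixed vectors $p^0,v_1,v_2$. Thus $\sum_ss_1s_2\,p^s=0$, and the linearity of $\Lambda$ completes the proof. $\square$

The second lemma adapts the classical index condition for asymptotic stability [19].

**Lemma IV.3.** *Suppose that (4) stabilizes each of several targets, and that $Q_\sigma(z)$ has one constant value near all of them. Let $K$ be the corresponding gain. Then $\Delta_K$ is nonzero at these targets and has the same sign at all of them.*

*Proof.* Let $p^*$ be one of the targets. By (F1), the loop near $\hat p^*$ is $\dot{\hat p}\in-K\Psi(\hat e)$. The pair $K,\Psi$ is the same for all the targets.

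Suppose that $\Delta_K(p^*)=0$. Since $\hat R(p^*)$ is onto, the space $\operatorname{range}K+\ker\hat R(p^*)$ is proper. Choose a unit vector $w$ orthogonal to it, with $\langle w,\hat p^*\rangle\ge0$. On $[p^*]\times\{0\}$ we have
$$\big\langle w,(\mathrm e^{\mathrm i\theta}p^*+c\mathbf 1,0)\big\rangle=\cos\theta\,\langle w,\hat p^*\rangle\le\langle w,\hat p^*\rangle. \tag{5}$$
For small $\delta>0$, a solution starting at $\hat p^*+\delta w$ stays in a small compact neighborhood of $\hat p^*$. Along it, $\langle w,\hat p\rangle$ keeps the value $\langle w,\hat p^*\rangle+\delta$. Since $\hat e\to0$, the solution has a limit point in $[p^*]\times\{0\}$. This contradicts (5), so $\Delta_K(p^*)\ne0$.

It follows that $K$ is injective, and that $\phi(y)=\hat e(\hat p^*+Ky)$ is a local diffeomorphism at $0$ with Jacobian determinant $\Delta_K(p^*)$. Every solution of
$$\dot y\in-\Psi(\phi(y))$$
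gives, while it is small, a closed-loop solution $\hat p^*+Ky$. Hence $y=0$ is locally asymptotically stable for this inclusion.

Let $V$ be given by (F2), and put $\gamma=(\nabla V)\circ\phi^{-1}$. By (F3), the index of $\gamma$ at $0$ is $\operatorname{sign}\Delta_K(p^*)$. Moreover,
$$\langle\gamma(x),v\rangle>0\quad\text{for all small }x\ne0\text{ and all }v\in\Psi(x).$$
The field $\gamma'$ obtained from any other of the targets satisfies the same inequalities. So does every convex combination of $\gamma$ and $\gamma'$, which therefore has no small nonzero root. The two indices agree by homotopy invariance. $\square$

**Theorem IV.4.** *Consider a formation from Proposition III.2. Let $1\le\sigma\le2^{M-4}\log(10L)$ and $\theta\in\Theta_\sigma$.*

*(a) No controller of the form (4) stabilizes all four targets $\mathrm e^{\mathrm i\theta}p^s$.*

*(b) No controller $\dot{\hat p}=F(Q_\sigma(z),\hat e)$, with $F$ continuously differentiable in $\hat e$, stabilizes all four exponentially.*

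*Proof.* The rotated targets satisfy (P1). By Lemma III.3, $Q_\sigma(z)$ has one constant value near them. If (4) stabilized all four, Lemma IV.3 would give four nonzero determinants of one sign. Their sum is zero by Lemma IV.2, which proves (a).

For (b), suppress the constant first argument of $F$, and suppose that all four targets are stabilized exponentially. Stability forces $F(0)=0$. Put $K=-DF(0)$. Differentiating the flow at a target in a direction $v$, the exponential estimate gives
$$|\mathrm e^{-t\hat RK}\hat Rv|=|\hat R\,\mathrm e^{-tK\hat R}v|\le C\mathrm e^{-\lambda t}|\hat Rv|.$$
Since $\hat R$ is onto, $-\hat RK$ is Hurwitz. Thus $\Delta_K>0$ at all four targets, again contradicting Lemma IV.2. $\square$

The theorem has to involve several targets, because the constant gain $K=R(p^*)^T$, with $r=0$ and $\psi(e)=e$, stabilizes any one prescribed target $p^*$. The requirement is natural in distance-based control, where the task is specified by the graph and the distances, and all four targets realize them.

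### C. An exponential upper bound

We first show that one digit suffices for the errors. The Lyapunov function is the integral of the quantizer, as in [4]. Let $\rho(p)$ be the least of the $m$ singular values of $R(p)$.

**Proposition IV.5.** *Let $p^*$ be a target with $5\cdot10^{-\sigma}\sqrt n\,\max_kd_k<\rho(p^*)$. Then (2) stabilizes $p^*$ exponentially for every $\tau\ge1$.*

*Proof.* Put $\eta=5\cdot10^{-\sigma}$. Choose a closed ball $U$ about $p^*$, and constants $\rho_0>0$ and $\kappa<1$, such that $\rho(p)\ge\rho_0$ and $\eta\sqrt n\max_k|z_k|\le\kappa\rho_0$ on $U$.

Each limit value of $Q_\sigma(z_k)Q_\tau(e_k)$ at $p$ has the form $\tilde z_kv_k$, where
$$|\tilde z_k-z_k|\le\eta|z_k|,\qquad v_k\in[Q_\tau(e_k-),Q_\tau(e_k+)].$$
This interval either equals $\{0\}$ or avoids $0$. Convex combinations of such values therefore have the same form. Hence a Filippov solution in $U$ satisfies, almost everywhere,
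$$\dot p=-R^Tv-\bar BD_{\tilde z-z}v,\qquad|\bar BD_{\tilde z-z}v|\le\kappa\rho_0|v|\le\kappa|R^Tv|.$$

The function $W(e)=\sum_k\int_0^{e_k}Q_\tau(x)\,dx$ is convex and has $v$ as a subgradient at $e$. By (1),
$$\tfrac14|e|^2\le W\le\tfrac34|e|^2,\qquad\tfrac12|e|\le|v|\le\tfrac32|e|.$$
Both $e(t)$ and $W(e(t))$ are absolutely continuous. Where both are differentiable, the subgradient inequality, applied to time increments of both signs, gives $\dot W=\langle v,\dot e\rangle$. Consequently,
$$\dot W=2\langle R^Tv,\dot p\rangle\le-2(1-\kappa)|R^Tv|^2\le-\tfrac23(1-\kappa)\rho_0^2\,W .$$

Thus $e$ decays exponentially while the solution is in $U$. Since $|\dot p|\le C|e|$ on $U$, the path has length at most $C'|e(0)|$. A solution starting sufficiently close to $p^*$ therefore remains in any prescribed neighborhood of $p^*$. $\square$

It remains to bound $\rho$ in terms of $n$ and $L$. The distance equations may have other solution components of positive dimension. We deal with them by Canny's perturbation of the resultant [20].

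**Lemma IV.6.** *Put $N=2n-4$ and $H=(10L)^{N(N+1)2^N}$. Every target with distances in $\{1,\dots,L\}$ satisfies*
$$\rho(p^*)\ge\frac1{2H(\sqrt nL)^N}.$$

*Proof.* Rigid motions preserve $\rho$. We may thus assume that the first edge joins $p_1=0$ to $p_2=d_1$. Let $x\in\mathbb R^N$ collect the coordinates of the other agents, with value $x^*$ at the target. The remaining distance errors are integer quadratic polynomials $f_1,\dots,f_N$ in $x$, with $\|f_i\|_1\le9L^2$.

Let $g(x)=\det(\frac12Df(x))$. This is an integer polynomial of degree at most $N$. In each row of $\frac12Df$, the norms of the entries sum to at most $8L$, so $\|g\|_1\le(8L)^N$. Also $g(x^*)\ne0$, since an infinitesimal flex of the target that fixes agents 1 and 2 is zero.

Homogenize the $f_i$ to forms $F_i$ of degree 2, and $g$ to a form $G$ of degree $N$, using a variable $x_0$. Define
$$P(t,\lambda)=\operatorname{Res}\big(G-\lambda x_0^N,\ F_1+tx_1^2,\dots,F_N+tx_N^2\big)\in\mathbb Z[t,\lambda].$$
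The coefficient of $t^{N^22^{N-1}}$ is $\operatorname{Res}(G-\lambda x_0^N,x_1^2,\dots,x_N^2)$. It is nonzero for $\lambda\ne g(0)$, so $P\not\equiv0$. For $|t|=|\lambda|=1$, (F4) gives
$$|P(t,\lambda)|\le\big((8L)^N+1\big)^{2^N}(9L^2+1)^{N^22^{N-1}}\le H .$$
By Cauchy's formula, all coefficients of $P$ have modulus at most $H$.

The implicit function theorem provides solutions $x(t)$ of the equations $f_i+tx_i^2=0$, with $x(t)\to x^*$ as $t\to0$. Hence $P(t,g(x(t)))=0$ for small $t$. Write $P=t^jP_1$ with $P_1(0,\cdot)\not\equiv0$, and let $t\to0$. We find that $g(x^*)$ is a nonzero root of a nonzero integer polynomial whose coefficients are bounded by $H$. Cauchy's root bound gives
$$|g(x^*)|\ge\frac1{1+H}\ge\frac1{2H}.$$

The columns of $R(p^*)$ belonging to $x$ and to the first coordinate of agent 2 form an $m\times m$ minor equal to $\pm d_1g(x^*)$. By the Cauchy–Binet formula, the product of the $N+1$ singular values is at least $1/(2H)$. Each of them is at most $\sqrt nL$, which proves the claim. $\square$

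Let $\sigma^*(n,L)$ be the least positive integer $\sigma_0$ such that, for all $\sigma\ge\sigma_0$ and $\tau\ge1$, the law (2) stabilizes every target of every $n$-agent formation with distances in $\{1,\dots,L\}$.

**Theorem IV.7.** *For all $n\ge40$ and $L\ge1$,*
$$2^{n-32}\log(10L)<\sigma^*(n,L)\le\big\lceil n^24^n\log(10L)\big\rceil .$$
*For $n\ge71$, there is also a shape with unit desired distances, and with all agents more than $1/4$ apart, at which (2) is not locally asymptotically stable for any $\sigma\le2^{n/3-18}$ and any $\tau$.*

*Proof.* For the lower bound, let $M$ be the largest multiple of 3 with $M+26\le n$. Then $M\ge n-28\ge12$, and Theorem IV.1 applies to case (a) of Proposition III.2.

For the separated shape, let $M$ be the largest even integer with $3M+35\le n$. Then $M\ge12$ and $M-4\ge(n-40)/3-4\ge n/3-18$. Apply Theorem IV.1 to case (b).

For the upper bound, Proposition IV.5 and Lemma IV.6 show that $10^\sigma>10H(\sqrt nL)^{N+1}$ suffices. The logarithm of the right-hand side is at most
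$$\big(1+2n^2+\tfrac14n^24^n\big)\log(10L)<n^24^n\log(10L).\qquad\square$$

## V. Numerical Examples

The values in this section follow from the results above and do not rely on simulation.

*The square of [1].* For a unit square with one diagonal, $RR^T$ has eigenvalues $2,2,2$ and $3\pm\sqrt5$. Hence $\rho>0.87$. For $\sigma=2$, the left-hand side of the condition in Proposition IV.5 is less than $0.15$. Thus $(\sigma,\tau)=(2,1)$ already gives local exponential stability.

*A triangle on which one digit fails.* Take the complete graph on the target with Cartesian positions $(0,0)$, $(14,10)$ and $(24,24)$. It is infinitesimally and minimally rigid. Near this target, $Q_1$ maps the edge vectors, up to sign, to $(10,10)$, $(10,10)$ and $(20,20)$. All inputs are then parallel and sum to zero, so $\operatorname{rank}\bar BD_{Q_1(z)}\le2<3$. The last paragraph of the proof of Theorem IV.1 gives equilibria with $e\ne0$ arbitrarily close to the target, for every $\tau$. One digit for the relative positions is therefore not always safe, even with three agents.

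*Unit distances.* Case (a) of Proposition III.2 with $L=1$ gives the following values for Theorems IV.1 and IV.4.

| Agents $n$ | Squarings $M$ | Failure for every $\sigma$ up to | Fraction of orientations not covered |
|---|---|---|---|
| 38 | 12 | 256 | at most $10^{-16}$ |
| 44 | 18 | 16,384 | at most $10^{-1024}$ |
| 50 | 24 | 1,048,576 | at most $10^{-65536}$ |

The scheme of [1] encrypts all $\sigma$ digits of each coordinate. In the last row, each such ciphertext would have to carry more than a million decimal digits.

## VI. Conclusion

For planar, infinitesimally and minimally rigid formations with integer distances at most $L$, the worst-case precision of the encrypted gradient law is $2^{\Theta(n)}\log(10L)$ digits. The stability theorem of [1] therefore cannot be strengthened to a number of digits polynomial in $n$, even for unit distances and separated agents. The same lower bound holds for the controllers (4) when they must stabilize every target.

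The hard targets contain two nearly flat hinges and are extremely ill-conditioned. This is unavoidable, since Proposition IV.5 shows that well-conditioned targets need few digits. The exact base of the exponential, between 2 and 4, remains open. We have also not determined how many digits are needed for convergence to a prescribed positive tolerance.
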